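\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,xspace}

\newcommand{\C}{\mathcal{C}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\tup}[1]{\langle#1\rangle}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\query}{\mathit{query}}
\newcommand{\dlliter}{\textit{DL-Lite}_{\mathcal{R}}}
\newcommand{\dlrdfs}{\textit{DL-Lite}_{\mathit{RDFS}}}
\newcommand{\fr}{\mathit{frame}}
\newcommand{\sta}{\mathit{start}}
\newcommand{\sto}{\mathit{stop}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Chk}{\mathsf{Chk}}
\newcommand{\Arg}{\mathsf{Arg}}
\newcommand{\myi}{(\emph{i})\xspace}
\newcommand{\myii}{(\emph{ii})\xspace}
\newcommand{\myiii}{(\emph{iii})\xspace}

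\begin{document}

\title{Preserving Query Definability in OBDM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Undecidable for LAV, Decidable for Connected GAV}
\institute{}
\sloppy
\maketitle

\begin{abstract}
In Ontology-based Data Management (OBDM), a dataset that is definable by a union of conjunctive queries over the sources need not be characterizable by one over the ontology. We say that an OBDM specification \emph{preserves definability} if this loss occurs on no database consistent with it, and we ask whether such specifications can be recognized. Our main result is that they cannot. The problem is undecidable already for LAV mappings, an ontology without assertions, and a fixed source schema of arity three, even when every source relation can be retrieved exactly through the ontology. The same reduction shows that extended invertibility of LAV schema mappings is undecidable. Our second result is that, for GAV mappings with connected left-hand sides, the problem is decidable for all $\dlliter$ ontologies, and is in polynomial time for their RDFS fragment.
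\end{abstract}

\section{Introduction}

Query definability asks for a query whose answers over a given database are exactly a given set of tuples~\cite{BR17}. It has been studied in the presence of Description Logic ontologies~\cite{GJS18,Ortiz19}, and Cima, Croce, and Lenzerini~\cite{CCL21,CCL24} brought it to Ontology-based Data Management (OBDM). There, a specification $J=\tup{\O,\S,\M}$ links a source schema $\S$ to an ontology $\O$ through a mapping $\M$. A \emph{perfect characterization} of a dataset is a query over $\O$ that has the dataset as its set of certain answers, and so explains it in the vocabulary of the domain.

For unions of conjunctive queries (UCQs) and consistent systems, a dataset with a perfect characterization is also definable over the sources~\cite[Proposition~3]{CCL21}. The converse fails for some specifications, for instance when two source relations are merged into one concept. In this paper we ask \emph{for which specifications the converse holds}, and we say that these \emph{preserve definability}. The question arises at design time, before any database or dataset is known. A positive answer guarantees that users who see only the ontology can explain every dataset that they could have explained with access to the sources.

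One may expect that it is enough to check that each source relation can be retrieved through the ontology. It is not, because the existential variables of a query also range over the unknown objects introduced by $\M$ and $\O$. These objects can form patterns that look like source data, and definability can be lost when such a pattern cannot be folded back onto the real data. We show that the folding may have to depend on arbitrarily distant parts of the database, to the point of simulating a counter machine.

The closest work in OBDM concerns \emph{abstraction}, or \emph{expressibility}, where one given source query has to be reformulated over the ontology~\cite{LMS18,CLP19}. Lutz, Marti, and Sabellek~\cite{LMS18} prove this problem $\Pi^p_2$-complete for GAV mappings and \textit{DL-Lite}. Our problem has no query in its input. For connected mappings, it turns out to ask whether \emph{all} rooted conjunctive queries are expressible. The closest work in data exchange concerns inverses of schema mappings~\cite{Fagin07,APRR09}. Undecidability is known there for checking a given candidate inverse~\cite{APR09}. Fagin, Kolaitis, Popa, and Tan~\cite{FKPT11} observed that nulls in source instances call for a stronger notion than invertibility, called \emph{extended invertibility}, and characterized it by a homomorphism condition similar to the one in our Proposition~\ref{prop:rooted}. To our knowledge, the decidability of that condition had not been settled.

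Our results are the following.
\begin{itemize}
\item Preservation of definability is undecidable, and indeed $\Pi^0_1$-complete, for LAV mappings. This holds for empty ontologies, a fixed source schema of arity three, and mappings through which every source relation can be retrieved exactly. Extended invertibility of LAV mappings is undecidable as well.
\item For GAV mappings with connected left-hand sides, the problem is decidable for arbitrary $\dlliter$ ontologies, although their canonical structures may be infinite. For the RDFS fragment it is in polynomial time.
\end{itemize}
The two mapping languages thus change places. For a single dataset, LAV is the easier one: existence of a perfect UCQ characterization is coNP-complete for LAV and $\Theta^p_2$-complete for GAV~\cite{CCL21}.

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:frame} introduces the problem. Sections~\ref{sec:undec} and~\ref{sec:dec} treat LAV and GAV mappings, respectively, and Section~\ref{sec:concl} lists what remains open.

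\section{Preliminaries}\label{sec:prel}

We use the setting of~\cite{CCL21} and recall the parts that we need.

\paragraph{Databases, Datasets, and Queries:}
A \emph{schema} $\S$ is a finite set of predicates of positive arity, here without integrity constraints. An $\S$-\emph{database} $D$ is a finite set of facts, $\dom(D)$ is the set of its constants, and a $D$-\emph{dataset} is a subset of some $\dom(D)^n$. Conjunctive queries (CQs) and UCQs contain no constants, and their target lists may repeat variables. A dataset $\lambda$ is \emph{(U)CQ-definable inside $D$} if $q^D=\lambda$ for some (U)CQ $q$ over $\S$.

For sets of atoms $A$ and $A'$, we write $(A,\vec t)\to(A',\vec t')$ if some homomorphism from $A$ to $A'$ sends $\vec t$ to $\vec t'$. Homomorphisms need \emph{not} fix constants. The CQ $\query(A,\vec c)$ is obtained by reading the terms of $A$ as variables, with $\vec c$ as target list. Connectivity of sets of atoms refers to shared terms. A CQ is \emph{rooted} if every connected component of its body contains a distinguished variable.

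\paragraph{Ontologies and Mappings:}
A $\dlliter$ ontology~\cite{CDLLR07} is a finite set of inclusions and disjointness assertions between basic roles ($P$ or $P^-$) or between basic concepts (atomic concepts, including $\top$ and $\bot$, or $\exists R$ for a basic role $R$). Its fragment $\dlrdfs$ has no disjointness assertions, and has neither $\exists R$ nor $\bot$ on right-hand sides.

A GLAV mapping is a finite set of assertions $q_\S\to q_\O$, where $q_\S$ and $q_\O$ are CQs over $\S$ and $\O$ with the same target list. We display only their bodies. The mapping is \emph{LAV} if each $q_\S$ is one atom without existential variables, and \emph{GAV} if each $q_\O$ is. It is \emph{connected} if the body of each $q_\S$ is connected, i.e., if it uses no Cartesian products. LAV mappings are always connected.

Let $J=\tup{\O,\S,\M}$. We call $D$ \emph{consistent} if the OBDM system $\tup{J,D}$ has a model, and write $\cert^D_{q,J}$ for the certain answers of $q$. A query $q$ over $\O$ is a \emph{perfect $\tup{J,D}$-characterization} of $\lambda$ if $\cert^D_{q,J}=\lambda$. It is a \emph{perfect $J$-abstraction} of $q_\S$ if $\cert^D_{q,J}=q_\S^D$ for all consistent $D$.

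\paragraph{Canonical Structure:}
We write $\M(D)$ for the chase of $D$ with $\M$, and $\C(D)$ for the result of further chasing it with the inclusions of $\O$. The fresh terms are called \emph{nulls}. All constants of $D$ count as terms of $\M(D)$, and all terms are instances of $\top$. We use three known facts. The first two are standard~\cite{FKMP05,CDLLR07}, and the third combines Propositions~4 and~5 and Corollary~3 of~\cite{CCL21}.
\begin{description}
\item[(F1)] For consistent $D$, the certain answers of a UCQ are those of its answers over $\C(D)$ that consist of constants.
\item[(F2)] A homomorphism $D\to D'$ extends to $\M(D)\to\M(D')$ and to $\C(D)\to\C(D')$. If $\M(D)\to\C(D')$ and $D'$ is consistent, then so is $D$.
\item[(F3)] For consistent $D$, a dataset $\lambda$ has a perfect characterization in UCQ if and only if, for all tuples $\vec b$ over $\dom(D)$, the conditions $\vec c\in\lambda$ and $(\M(D),\vec c)\to(\C(D),\vec b)$ imply $\vec b\in\lambda$.
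\end{description}
None of this changes if $\C(D)$ is replaced by a structure that maps to and from it by homomorphisms fixing $\dom(D)$.

\section{Framework}\label{sec:frame}

Throughout, $J=\tup{\O,\S,\M}$ has a $\dlliter$ ontology and a GLAV mapping.

\begin{definition}
$J$ \emph{preserves definability} if, for every consistent $\S$-database $D$, every dataset that is UCQ-definable inside $D$ has a perfect $\tup{J,D}$-characterization in UCQ.
\end{definition}

\begin{example}\label{ex:one}
Let $\M$ consist of $s_1(x)\to\mathsf{Student}(x)$ and $s_2(x,y)\to\mathsf{EnrolledIn}(x,y)$, and let $\O=\{\mathsf{Student}\sqsubseteq\exists\mathsf{EnrolledIn}\}$. The certain answers of $\mathsf{Student}$ and $\mathsf{EnrolledIn}$ are always exactly the two source relations. Nevertheless, $J$ does not preserve definability. Inside $D=\{s_2(c_1,b),s_1(c_2)\}$, the CQ $\{(x)\mid\exists y.\,s_2(x,y)\}$ defines $\{(c_1)\}$. Sending $b$ to a null gives $(\M(D),c_1)\to(\C(D),c_2)$, so this dataset has no perfect characterization in UCQ.

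Now let $\O=\{\exists\mathsf{EnrolledIn}\sqsubseteq\exists\mathsf{Attends},\ \mathsf{Attends}\sqsubseteq\mathsf{EnrolledIn}\}$. There are again enrolments in unknown objects, but each can be folded onto a real enrolment. By the next proposition, this specification preserves definability.
\end{example}

\begin{proposition}\label{prop:test}
$J$ preserves definability if and only if, for every consistent $D$ and all tuples $\vec c,\vec b$ over $\dom(D)$, $(\M(D),\vec c)\to(\C(D),\vec b)$ implies $(D,\vec c)\to(D,\vec b)$.
\end{proposition}

\begin{proof}
UCQ-definable datasets are closed under homomorphisms from $D$ to itself, so the condition is sufficient by (F3). For necessity, apply (F3) to $\{\vec b\mid(D,\vec c)\to(D,\vec b)\}$, which contains $\vec c$ and is defined by $\query(D,\vec c)$. \qed
\end{proof}

A perfect abstraction of a query yields a perfect characterization of its answers, whereas a characterization on one database need not be an abstraction~\cite[Proposition~1 and Example~2]{CCL21}. Once all databases and datasets are considered, the two notions meet.

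\begin{proposition}\label{prop:rooted}
If $\M$ is connected, the following are equivalent.
\begin{enumerate}
\item $J$ preserves definability.
\item For every $D$, every tuple $\vec c$ meeting each connected component of $D$, every consistent $D'$, and every tuple $\vec b$ over $\dom(D')$,
\begin{equation}\label{eq:star}
(\M(D),\vec c)\to(\C(D'),\vec b)\quad\text{implies}\quad(D,\vec c)\to(D',\vec b).
\end{equation}
\item Every rooted CQ over $\S$ has a perfect $J$-abstraction in UCQ.
\end{enumerate}
\end{proposition}

\begin{proof}
$1\Rightarrow2$. Rename constants so that $D$ and $D'$ are disjoint, and let $E=D\cup D'$. Every match of a left-hand side in $E$ lies in $D$ or in $D'$. So the given homomorphism and the identity on $\M(D')$ together show $(\M(E),\vec c)\to(\C(D'),\vec b)$. By (F2), $E$ is consistent and $(\M(E),\vec c)\to(\C(E),\vec b)$. Proposition~\ref{prop:test} gives $(E,\vec c)\to(E,\vec b)$, and this homomorphism sends each component of $D$ into $D'$.

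$2\Rightarrow3$. Write the rooted CQ as $\query(D,\vec c)$. The converse of~\eqref{eq:star} holds by (F2), so $\query(\M(D),\vec c)$ is a perfect abstraction by (F1).

$3\Rightarrow1$. Let $D$ be consistent and $(\M(D),\vec c)\to(\C(D),\vec b)$. Let $D_0$ be the union of the components of $D$ that meet $\vec c$. The answers of the rooted CQ $\query(D_0,\vec c)$ over $D$ have a perfect characterization and include $\vec c$, so they include $\vec b$ by (F3). Thus $(D_0,\vec c)\to(D,\vec b)$. Extend this by the identity on $D\setminus D_0$ and apply Proposition~\ref{prop:test}. \qed
\end{proof}

We study the following problem, for an ontology language $\L_\O$ and a mapping language $\L_\M$.

\begin{center}
\framebox{
\begin{tabular}{p{0.17\linewidth}p{0.68\linewidth}}
\textsc{Problem}: & \textbf{PDEF($\L_\O$, $\L_\M$)}\\
\textsc{Input}: & A specification $J=\tup{\O,\S,\M}$ with $\O\in\L_\O$ and $\M\in\L_\M$.\\
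\textsc{Question}: & Does $J$ preserve definability?
\end{tabular}}
\end{center}

For a given $D$, the condition of Proposition~\ref{prop:test} is decidable, because its premise says that $\vec b$ is a certain answer of $\query(\M(D),\vec c)$. By enumerating databases, we see that PDEF($\dlliter$, GLAV) is in $\Pi^0_1$.

\section{Undecidability}\label{sec:undec}

In this section the ontology is empty, so $\C(D)=\M(D)$ and all databases are consistent. The source schema is fixed. It is $\S=\S_0\cup\{\fr\}$, where $\fr$ is ternary and $\S_0=\{e_1,\dots,e_{10},\sta,\sto\}$ consists of binary predicates.

\begin{theorem}\label{th:main}
From a two-counter machine, started with empty counters, one can compute a specification $J=\tup{\emptyset,\S,\M}$ with $\M$ a LAV mapping such that:
\begin{enumerate}
\item for each $s\in\S$, the query $\{\vec v\mid s(\vec v)\}$ has a perfect $J$-abstraction in CQ;
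\item if the machine does not halt, then every CQ over $\S$ has a perfect $J$-abstraction in CQ, and $J$ preserves definability;
\item if the machine halts, then for some $D$ a dataset with one unary tuple is CQ-definable inside $D$ but has no perfect $\tup{J,D}$-characterization in UCQ.
\end{enumerate}
\end{theorem}

We first give the idea. Each step of the machine is represented by a small graph. Whenever such graphs are chained together in the database, the mapping builds a path of nulls alongside the chain, one edge shorter than the chain's main track. This path can be folded onto the data only if the chain has a shortcut, and the shortcuts come from errors in the computation.

Detecting a wrong counter value by two competing sums is an idea from the undecidability of comparing min-plus automata~\cite{Krob94}, in the form given by Almagor, Boker, and Kupferman~\cite{ABK22}. Folding a graph onto a reflexive path by means of distances is classical (see~\cite{HN04}). Two further difficulties arise here. The folding must exist for \emph{every} database, including those whose chains branch or contain pieces in the wrong orientation. Moreover, a LAV assertion sees one fact only, so it can neither test for a graph nor share nulls with another fact.

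\paragraph{Programs:}
A \emph{rule} is a triple $a=(\alpha,Z,\beta)$ with $\alpha,\beta\in\mathbb Z^4$ and $Z\subseteq[1,4]$. It acts on a vector in $\mathbb Z^4$ by adding $\alpha$, testing that the coordinates in $Z$ are zero, and adding $\beta$. Its \emph{reverse} is $\bar a=(\beta,Z,\alpha)$, with no change of sign. A \emph{program} $\Pi$ is a finite set of rules with two distinguished members $\iota\neq\omega$, where $\iota$ has the form $(0,[1,4],\beta)$. A \emph{run} is a sequence $\rho=\rho_1,\dots,\rho_m$ with $\rho_1=\iota$ and $\rho_m=\omega$, in which every other $\rho_i$ is $a$ or $\bar a$ for some $a\in\Pi\setminus\{\iota,\omega\}$. It is \emph{valid} if all tests succeed when it is applied to the zero vector.

\begin{lemma}\label{lem:prog}
From a two-counter machine one can compute a program that has a valid run if and only if the machine halts.
\end{lemma}

\begin{proof}
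Let the states be positive integers, with initial state $p_0$ and halting state $p_f$. Coordinates 1 and 2 hold the counters, 3 is auxiliary, and 4 holds the state. Put $\iota=(0,[1,4],(0,0,0,p_0))$ and $\omega=((0,0,0,-p_f),\{4\},0)$. For $\delta\in\mathbb Z^3$ and $Z\subseteq[1,3]$, let
\[
[p,\delta,Z,p']=\big((\delta,-p),\ Z\cup\{4\},\ (0,0,0,p')\big).
\]
Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the unit vectors. The instruction ``in $p$, increment counter $j$ and go to $p'$'' becomes $[p,\epsilon_j,\emptyset,p']$. The instruction ``in $p$, go to $p'$ if counter $j$ is zero, otherwise decrement it and go to $p''$'' becomes, with fresh states $p_1,p_2$,
\begin{gather*}
[p,0,\{j\},p'],\qquad[p,-\epsilon_j,\emptyset,p_1],\qquad[p_1,\epsilon_3-\epsilon_j,\emptyset,p_1],\\
[p_1,0,\{j\},p_2],\qquad[p_2,\epsilon_j-\epsilon_3,\emptyset,p_2],\qquad[p_2,0,\{3\},p''].
\end{gather*}
Suppose that coordinate $j$ is $n\geq0$ and coordinate 3 is $0$. The last five rules can lead from $p$ to $p''$ exactly when $n\geq1$, and they then leave the values $n-1$ and $0$.

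After $\iota$, and after each successful rule $[p,\delta,Z,p']$, coordinate 4 is positive. A reversed rule would increase it and then test it for zero. So valid runs contain no reversed rules, and they correspond to halting computations. \qed
\end{proof}

\paragraph{Runs as Graphs:}
Fix such a program $\Pi$, and an integer $W$ larger than the absolute values of all entries of its vectors. A \emph{track} is an integer $\tau\in[-4,4]$. For $v\in\mathbb Z^4$ we put $v_0=0$ and $v_{-j}=-v_j$.

For $a=(\alpha,Z,\beta)$, the undirected graph $G_a$ is built as follows. For each track $\tau$, take a path of length $2W+\alpha_\tau+\beta_\tau$. Its ends are the \emph{left} and \emph{right port} $\tau$, and its \emph{midpoint} is the inner vertex at distance $W+\alpha_\tau$ from the left port. Then merge the midpoints of the tracks $\pm j$, for all $j\in Z$, with the midpoint of track $0$. Note that $G_{\bar a}$ is $G_a$ with left and right exchanged.

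For a run $\rho$ of length $m$, the graph $G_\rho$ consists of disjoint copies of $G_{\rho_1},\dots,G_{\rho_m}$, with an edge from each right port to the left port of the same track in the next copy. Its \emph{entry} is the left port $0$ of the first copy, and its \emph{exit} is the right port $0$ of the last. Track $0$ joins them by a path of length
\[
N_m=(2W+1)m-1.
\]

\begin{lemma}\label{lem:dist}
The distance from entry to exit in $G_\rho$ is $N_m$ if $\rho$ is valid, and at most $N_m-1$ otherwise.
\end{lemma}

\begin{proof}
Number the vertices along each track of $G_\rho$ consecutively from $0$. If $v^i$ is the vector tested by $\rho_i$, then the $i$-th midpoint of track $\tau$ gets the number $(i-1)(2W+1)+W+v^i_\tau$.

If $\rho$ is valid, merged midpoints get equal numbers. The numbering is then a function on $G_\rho$ that changes by one along each edge, so the distance is $N_m$.

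If the $i$-th test fails on coordinate $j$, choose $\tau=\pm j$ with $v^i_\tau<0$. All midpoints of the first copy coincide and have number $W$. Follow track $0$ to this vertex, then track $\tau$ to the $i$-th midpoint, and then track $0$ to the exit. This walk has length $N_m+v^i_\tau$. \qed
\end{proof}

\paragraph{Guards and Shadows:}
A \emph{step} from $u$ to $v$ is a set of atoms
\[
e_1(u,w_1),\ e_2(w_1,w_2),\ \dots,\ e_{10}(w_9,v).
\]
The \emph{encoding} of an undirected graph has one step, with fresh $w_1,\dots,w_9$, for each ordered pair of adjacent vertices. For each $a\in\Pi$ we define two sets of atoms over $\S_0$. Their variables are three \emph{parameters} $r,x,y$, not all of which need occur, and further \emph{inner} variables.

The \emph{guard} $H_a$ consists of:
\begin{itemize}
\item the encoding of $G_a$ with a loop added at every vertex;
\item for each track $\tau$, a step from the left port $\tau$ to itself with $w_{\tau+5}=x$, and a step from the right port $\tau$ to itself with $w_{\tau+5}=y$, all other $w_i$ being fresh;
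\item if $a=\iota$, the atom $\sta(r,u)$ for the left port $u$ of track $0$; if $a=\omega$, the atom $\sto(r,u)$ for the right port $u$ of track $0$.
\end{itemize}
The second item lets all nine tracks pass through a single constant without mixing.

The \emph{strand} $K_a$ is the encoding of a path $z_0,z_1,\dots,z_{2W+1}$ with $z_0=x$ and $z_{2W+1}=y$, with two exceptions. For $a=\iota$, we omit $z_0$ from the path and add $\sta(r,z_1)$. For $a=\omega$, we omit $z_{2W+1}$ and add $\sto(r,z_{2W})$.

A fact $\fr(c,d,d')\in D$ \emph{supports} $a$ if $H_a$ maps homomorphically to $D$ with $r,x,y$ sent to $c,d,d'$. The \emph{shadow} $\Sh(D)$ contains one copy of $K_a$ for each such fact and each rule $a$ it supports. In this copy the inner variables are fresh, $r$ is replaced by $c$, and $x,y$ are replaced by new terms $[c,d]$ and $[c,d']$. These terms, called \emph{hubs}, depend only on the displayed pairs and are thus shared between copies.

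\begin{lemma}\label{lem:fold}
If $\Pi$ has no valid run, then for every $D$ there is a homomorphism from $D\cup\Sh(D)$ to $D$ that fixes $\dom(D)$.
\end{lemma}

\begin{proof}
Apart from its $\sta$ and $\sto$ atoms, $\Sh(D)$ is the encoding of a graph whose vertices are the hubs and the copies of $z_1,\dots,z_{2W}$. Call the second arguments of those atoms \emph{start} and \emph{stop vertices}. We treat each connected component $X$ of this graph separately. All strands in $X$ come from facts with the same first argument $c$.

Write $b\sim b'$ if $D$ contains steps from $b$ to $b'$ and from $b'$ to $b$. It suffices to find $\pi\colon X\to\dom(D)$ that sends adjacent vertices to $\sim$-related constants, with $\sta(c,\pi(z))\in D$ for each start vertex $z$ and $\sto(c,\pi(z))\in D$ for each stop vertex $z$.

Suppose that $X$ lacks start vertices or lacks stop vertices. Then $\pi$ can be constant. If $X$ has a start vertex, take the image of the left port $0$ under the match of $H_\iota$ that produced it. If $X$ has a stop vertex, use the right port $0$ of $H_\omega$ in the same way. If it has neither, use any port of any of its guards. The chosen constant $b$ satisfies $b\sim b$.

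Otherwise, take a shortest path in $X$ from the set of start vertices to the set of stop vertices. Strands meet only in hubs, and copies of $K_\iota$ and $K_\omega$ have only one hub. So the path traverses a copy of $K_\iota$, then complete copies of other strands in either direction, and finally a copy of $K_\omega$. Writing $\bar a$ for a backward traversal of $K_a$, we obtain a run $\rho$, say of length $m$. The path has $(2W+1)m-2=N_m-1$ edges.

The matches of the corresponding guards map the vertices of $G_\rho$ to $\dom(D)$. They send equal or adjacent vertices to $\sim$-related constants. Within one copy this holds by the first item in the definition of $H_a$. For two consecutive copies meeting in the hub $[c,d]$, the images of the two facing ports $\tau$ both have a step to themselves with $w_{\tau+5}=d$. Splicing these steps at $d$ gives a step in each direction.

As $\rho$ is not valid, Lemma~\ref{lem:dist} yields constants $b_0\sim b_1\sim\dots\sim b_n$ with $n\leq N_m-1$, with $b_i\sim b_i$ for all $i$, and with $\sta(c,b_0),\sto(c,b_n)\in D$. Put $\pi(z)=b_{\min(n,k)}$, where $k$ is the distance of $z$ from the set of start vertices. The indices of adjacent vertices differ by at most one. Start vertices go to $b_0$. Stop vertices have $k\geq N_m-1$, so they go to $b_n$. \qed
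\end{proof}

\begin{lemma}\label{lem:nofold}
If $\Pi$ has a valid run, then there are a database $D_0$, a constant $c\in\dom(D_0)$, and a connected unary CQ $q$ over $\S$ such that $q$ has no answer over $D_0$ and has the answer $c$ over $\Sh(D_0)$.
\end{lemma}

\begin{proof}
Let $\rho_1,\dots,\rho_m$ be a valid run, and take distinct constants $c,d_0,\dots,d_m$. If $\rho_i=a\in\Pi$, put into $D_0$ the fact $\fr(c,d_{i-1},d_i)$ and a copy of $H_a$ with parameters $c,d_{i-1},d_i$ and fresh constants for its inner variables. If $\rho_i=\bar a$, do the same with $d_{i-1}$ and $d_i$ exchanged. Let $q$ have distinguished variable $u$ and a body consisting of $\sta(u,v_0)$, $\sto(u,v_{N_m-1})$, and a step from $v_{i-1}$ to $v_i$ for each $i\in[1,N_m-1]$. The $m$ consecutive strands show that $c$ is an answer over $\Sh(D_0)$.

The only $\sta$ and $\sto$ facts of $D_0$ point to the entry and the exit of $G_\rho$. Consider a step in $D_0$ that begins at a vertex of $G_\rho$. It can leave one of the steps used to build the guards only at some $d_i$. If it enters $d_i$ by $e_{\tau+5}$, then it leaves by $e_{\tau+6}$, so both of its ends are ports of track $\tau$ attached to $d_i$. In all cases its ends are equal or adjacent in $G_\rho$. By Lemma~\ref{lem:dist}, $N_m-1$ steps cannot lead from entry to exit. \qed
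\end{proof}

\paragraph{The Mapping:}
Our mapping has one assertion $s(\vec v)\to\gamma_s(\vec v)$ for each $s\in\S$, where $\vec v$ consists of distinct variables. For such a mapping, let
\[
D^+=\{s(\vec t)\mid s\in\S\text{ and }\gamma_s(\vec t)\text{ holds in }\M(D)\},
\]
where $\vec t$ may contain nulls. This is what the source data look like from the ontology. Different facts are chased with different nulls, so for any function $g$ on $\dom(D)$,
\begin{equation}\label{eq:adj}
g\text{ extends to a homomorphism }\M(D)\to\M(E)\iff g\colon D\to E^+\text{ is a homomorphism}.
\end{equation}
This is the usual adjunction for gadget replacements~\cite{Pultr70}.

\begin{lemma}\label{lem:map}
From $\Pi$ one can compute a LAV mapping of this form such that, for every $D$, \myi the null-free atoms of $D^+$ are exactly the facts of $D$, and \myii $D^+$ and $D\cup\Sh(D)$ map to each other by homomorphisms fixing $\dom(D)$.
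\end{lemma}

\begin{proof}
Every $\fr$ fact will create all strands unconditionally. The guards are placed in the formulas $\gamma_s$, so that only supported strands are recognized as source data.

We write $P(u;v_1,\dots,v_k)$ for $P^1(u,v_1)\wedge\dots\wedge P^k(u,v_k)$, where the $P^i$ are atomic roles. We use the families $\Arg$, $\Out_s$ and $\In_s$ for $s\in\S_0$, and $\Chk_a$ for $a\in\Pi$. Define
\begin{align*}
s(u,v)^\circ&=\exists w,w'.\ \Out_s(u;w,w')\wedge\In_s(v;w,w'),\\
\ok_a(u)&=\exists r,x,y,\vec z.\ \Chk_a(u;r,x,y)\wedge\textstyle\bigwedge_{A\in H_a}A^\circ,\\
\ok(u)&=\textstyle\bigwedge_{a\in\Pi}\ok_a(u),
\end{align*}
where $\vec z$ lists the inner variables of $H_a$. Quantified variables are renamed apart at every use. For $s\in\S_0$, let
\[
\gamma_s(u,v)=s(u,v)^\circ\wedge\ok(u)\wedge\ok(v).
\]
Assume that different strands have different inner variables. Then $\gamma_{\fr}(r,x,y)$ is the conjunction of the following formulas, with all variables except $r,x,y$ existentially quantified:
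\begin{enumerate}
\item $\Arg(o;r,x,y)\wedge\ok(r)$;
\item $\ok(\eta_v)\wedge\Out_{e_1}(\eta_v;r,v)\wedge\In_{e_{10}}(\eta_v;r,v)$, for $v\in\{x,y\}$;
\item for each atom $A$ of each $K_a$: the formula $\In_{e_1}(z;r,v)$ if $A=e_1(v,z)$ with $v\in\{x,y\}$; the formula $\Out_{e_{10}}(z;r,v)$ if $A=e_{10}(z,v)$ with $v\in\{x,y\}$; and $A^\circ$ if $A$ contains neither $x$ nor $y$;
\item $\Chk_a(z;r,x,y)\wedge\bigwedge_{a'\neq a}\ok_{a'}(z)$, for each $a\in\Pi$ and each inner variable $z$ of $K_a$.
\end{enumerate}
The cases in item 3 are exhaustive. In $\M(D)$, call the nulls created for $\eta_v$ \emph{hub nulls}, and call the pair of constants substituted for $(r,v)$ their \emph{key}. Call the nulls created for inner variables of strands \emph{strand nulls}. A pair $(t,t')$ is \emph{$s$-linked} if $s(t,t')^\circ$ holds in $\M(D)$.

\begin{claim}
The $s$-linked pairs are exactly:
(a)~the arguments of the $s$-facts of $D$;
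(b)~the arguments of the $s$-atoms of a guard inside an instance of some $\ok_a$, which are nulls local to that instance;
(c)~the arguments of an $s$-atom without $x,y$ in a copy of a strand;
(d)~the pairs obtained from an $s$-atom containing $v\in\{x,y\}$, in a copy of a strand, by replacing $v$ with any hub null whose key is the value of $(r,v)$ in that copy.
\end{claim}

All these pairs are linked by construction. Conversely, let $w,w'$ witness $s(t,t')^\circ$. If one of them is a null, then it was created for one formula $A^\circ$, and it occurs in just one $\Out$ atom and one $\In$ atom. This gives (a), (b), or (c). If both are constants, then the four atoms come from item~2 and the first two cases of item~3. So $s$ is $e_1$ or $e_{10}$, one of $t,t'$ is a hub null, and the other is a strand null. Each of them is attached in this way to just one pair of constants, which must be $(w,w')$. This gives (d).

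\begin{claim}
A strand null of $K_a$ created for a fact $f$ satisfies $\ok$ if and only if $f$ supports $a$.
\end{claim}

By item 4, the null satisfies $\ok_{a'}$ for all $a'\neq a$, and its only $\Chk_a^i$-successor is the $i$-th argument of $f$. So it satisfies $\ok$ if and only if the variables of $H_a$ can be assigned so that the parameters go to the arguments of $f$ and each $s$-atom goes to an $s$-linked pair. Every inner variable of $H_a$ is connected to $x$ or $y$ by $e_i$-atoms. By the first claim, an $e_i$-link never joins a constant and a null, so the assignment takes only constants as values. Links between constants are exactly the facts of $D$. Such an assignment is therefore the same as a match of $H_a$ in $D$, which proves the claim.

We can now read off $D^+$. Its $\fr$ atoms are those of $D$, because of the null $o$. For $s\in\S_0$, its atoms are the $s$-linked pairs in which both terms satisfy $\ok$. The nulls in (b) fail $\ok$, since they have no outgoing $\Chk$ atoms. Hub nulls satisfy $\ok$, and so do the constants in (a) and (c). Hence $D^+$ consists of $D$ and the supported strands, where an atom containing $x$ or $y$ is repeated for each hub null with the appropriate key. There is at least one such hub null. Every strand atom contains a strand null, which gives \myi. For \myii, send each hub null with key $(c,d)$ to $[c,d]$, and in the other direction choose one hub null for each key. \qed
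\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Take $\Pi$ from Lemma~\ref{lem:prog} and $\M$ from Lemma~\ref{lem:map}. By (F1) and Lemma~\ref{lem:map}\myi, $\gamma_s$ is a perfect abstraction of $s$, which proves part~1.

Suppose that the machine does not halt. By Lemmas~\ref{lem:fold} and~\ref{lem:map}, every $D^+$ maps to $D\subseteq D^+$ by a homomorphism fixing $\dom(D)$. Write a CQ over $\S$ as $\query(E,\vec c)$. For each $D$ and each $\vec b$ over $\dom(D)$, we obtain from~\eqref{eq:adj}
\[
(\M(E),\vec c)\to(\M(D),\vec b)\iff(E,\vec c)\to(D^+,\vec b)\iff(E,\vec c)\to(D,\vec b).
\]
So $\query(\M(E),\vec c)$ is a perfect abstraction, and $J$ preserves definability by Proposition~\ref{prop:rooted}.

Suppose that the machine halts, and take $D_0,c,q$ from Lemma~\ref{lem:nofold}. Write $q=\query(D_1,c')$ with $D_1$ over fresh constants, and let $D=D_0\cup D_1$. Since $q$ is connected and $D_1$ has a single $\sta$ fact, we have $q^D=\{(c')\}$. On the other hand, $(D_1,c')\to(D_0^+,c)$ by Lemma~\ref{lem:map}. Together with the identity on $D_0$, this gives $(D,c')\to(D^+,c)$, and so $(\M(D),c')\to(\M(D),c)$ by~\eqref{eq:adj}. By (F3), $\{(c')\}$ has no perfect characterization in UCQ. \qed
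\end{proof}

Halting of two-counter machines is $\Sigma^0_1$-complete~\cite{Minsky67}. With the upper bound of Section~\ref{sec:frame}, we obtain the following.

\begin{corollary}
PDEF($\emptyset$, LAV) and PDEF($\dlliter$, GLAV) are $\Pi^0_1$-complete. In particular, no computable function of the specification bounds the size of a smallest database on which definability is lost.
\end{corollary}

By parts 2 and 3 of Theorem~\ref{th:main}, undecidability persists if only unary singleton datasets are considered, or if CQs replace UCQs on both sides. It is likewise undecidable whether every source CQ has a perfect abstraction in UCQ.

The theorem also applies to data exchange. In~\cite{FKPT11}, source instances may contain nulls, and homomorphisms fix constants. It is proved there that a mapping $\M$ given by source-to-target tgds is extended invertible if and only if $\M(I)\to\M(I')$ implies $I\to I'$ for all source instances $I,I'$.

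\begin{corollary}
Extended invertibility of LAV mappings is undecidable, even for the fixed source schema $\S$ and binary target predicates.
\end{corollary}

\begin{proof}
Suppose that the machine does not halt. A homomorphism $\M(I)\to\M(I')$ restricts to one from $I$ to $I'^+$. We compose it with a homomorphism $I'^+\to I'$ that fixes all terms of $I'$, and the result still fixes constants. If the machine halts, let $I'=D_0$ and let $I$ be $D_1$ with its terms read as nulls. Then $\M(I)\to\M(I')$ but $I\not\to I'$. \qed
\end{proof}

\section{Decidability}\label{sec:dec}

We now turn to GAV mappings. Here nulls come from the ontology only. They can still destroy definability, as in Example~\ref{ex:one}, and there may be infinitely many of them. The difference is that the folding can be decided for one constant at a time.

\begin{theorem}\label{th:gav}
PDEF($\dlliter$, connected GAV) is decidable, and PDEF($\dlrdfs$, connected GAV) is in polynomial time.
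\end{theorem}

Fix $J$ with a connected GAV mapping, and let $\ell\geq1$ bound the number of atoms in a left-hand side. For consistent $D$, we take $\C(D)$ in its standard forest form. Its terms are the words $bR_1\cdots R_n$, $n\geq0$, such that $b\in\dom(D)$, $\exists R_1(b)$ is entailed, and $\O\models\exists R_i^-\sqsubseteq\exists R_{i+1}$. The atoms over constants are the entailed ones. Every other atom is a concept atom at a null $tR$ or a role atom between $tR$ and its \emph{parent} $t$, and these atoms depend only on $R$. Let $T(D,b)$ be the restriction of $\C(D)$ to the words beginning with $b$.

In $\dlliter$, each entailed basic concept or role membership of constants follows from a single atom of $\M(D)$, and hence from at most $\ell$ facts of $D$. The structure $T(D,b)$ is determined by the basic concepts entailed for $b$ and the entailed atoms $P(b,b)$. We can therefore compute a number $k_J$ such that, for all consistent $D$ and all $b\in\dom(D)$, some $B\subseteq D$ with at most $k_J$ facts has $T(B,b)=T(D,b)$.

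Consider two special cases of~\eqref{eq:star}.
\begin{description}
\item[(A)] For every fact $s(\vec c)$ with distinct arguments, every consistent $D'$, and every $\vec b$ over $\dom(D')$: if $(\M(\{s(\vec c)\}),\vec c)\to(\C(D'),\vec b)$, then $s(\vec b)\in D'$.
\item[(B)] For every consistent $B$ with at most $k_J$ facts, every $b\in\dom(B)$, and every $D$: if $h\colon\M(D)\to T(B,b)$ is a homomorphism and each component of $D$ meets $h^{-1}(b)$, then some homomorphism $D\to B$ sends all of $h^{-1}(b)$ to $b$.
\end{description}
Condition (A) is decidable. Indeed, a counterexample $D'$ remains one if we keep only one fact for each constant of $\vec b$, and at most $\ell$ facts for the image of each atom of $\M(\{s(\vec c)\})$.

\begin{lemma}\label{lem:binary}
Assume (A), and let $s$ occur in a consistent database. Then $s$ has arity at most two. If it is binary, then $\M(\{s(c_1,c_2)\})$ has a role atom containing both $c_1$ and $c_2$.
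\end{lemma}

\begin{proof}
Let $\vec c=(c_1,\dots,c_n)$ be distinct, with $n\geq2$. By (F2), $\{s(\vec c)\}$ is consistent. Let $D'$ consist of the $n$ facts obtained from $s(\vec c)$ by replacing one $c_i$ with a fresh constant. It maps to $\{s(\vec c)\}$, so it is consistent. An atom of $\M(\{s(\vec c)\})$ that omits some $c_i$ belongs to $\M(D')$. Since $s(\vec c)\notin D'$, (A) implies that some atom contains all of $c_1,\dots,c_n$. Ontology atoms have at most two arguments. \qed
\end{proof}

\begin{lemma}\label{lem:local}
$J$ preserves definability if and only if (A) and (B) hold.
\end{lemma}

\begin{proof}
``\textbf{Only-if part:}'' Both conditions are instances of Proposition~\ref{prop:rooted}(2).

``\textbf{If part:}'' Let $h$ witness the premise of~\eqref{eq:star}. By (A) and (F2), each fact of $D$ whose arguments all go to constants is sent to a fact of $D'$. For $b\in\dom(D')$, let $D_b$ be the set of facts of $D$ with an argument sent to a null of $T(D',b)$. The database $D$ is consistent by (F2). So, by Lemma~\ref{lem:binary}, $h$ sends all arguments of these facts into $T(D',b)$.

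A constant sent to a null of $T(D',b)$ occurs only in $D_b$. Hence a component of $D_b$ missing $h^{-1}(b)$ would be a component of $D$ missing $\vec c$, which is excluded. Choose $B\subseteq D'$ with at most $k_J$ facts and $T(B,b)=T(D',b)$. By (B), there is a homomorphism $D_b\to D'$ that agrees with $h$ wherever $h$ takes the value $b$. These homomorphisms, together with $h$ on $h^{-1}(\dom(D'))$, witness $(D,\vec c)\to(D',\vec b)$. \qed
\end{proof}

Up to renaming, (B) concerns finitely many pairs $(B,b)$, but it still quantifies over all $D$. We remove this quantifier with a construction modelled on the duals of trees of Ne\v{s}et\v{r}il and Tardif~\cite{NT00} and on the high-girth argument of Feder and Vardi~\cite{FV98}.

A set of unary and binary facts is a \emph{tree} if its binary facts form an undirected tree on its constants, without loops or parallel edges. We need the following consequence of~\cite[Theorem~5]{FV98}, known as \emph{sparse incomparability}. If $F$ and $B$ are finite and $F\not\to B$, then there is a finite $F'$ with $F'\to F$ and $F'\not\to B$ in which every connected set of at most $\ell$ facts is a tree.

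\begin{lemma}\label{lem:mso}
If (A) holds, then it is decidable whether a given pair $(B,b)$ satisfies (B).
\end{lemma}

\begin{proof}
Let $T=T(B,b)$. A \emph{labelled database} is a set $D$ of unary and binary facts over $\S$ with a function $h$ from $\dom(D)$ to the terms of $T$, such that the two labels of each binary fact are equal or are parent and child. It is \emph{admissible} if $h$ is a homomorphism $\M(D)\to T$. By Lemma~\ref{lem:binary}, every pair $(D,h)$ in (B) is an admissible labelled database.

Since $\M$ is GAV and connected, a labelled database is admissible if and only if all its connected subsets of at most $\ell$ facts are. It is also admissible whenever it has a label-preserving homomorphism to an admissible one.

A \emph{piece at $t$} is a labelled tree with at most $\ell$ facts, possibly none, and a distinguished root labelled $t$. Up to isomorphism there are finitely many pieces at $t$. A \emph{type at $t$} is a set $\theta$ of admissible pieces at $t$ that contains the piece without facts, and is closed under gluing two pieces at their roots whenever the result has at most $\ell$ facts.

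Define a labelled structure $U$ whose elements are the pairs $(t,\theta)$ with $\theta$ a type at $t$. The label of $(t,\theta)$ is $t$. A unary predicate $s$ holds at $(t,\theta)$ if $\theta$ contains the piece consisting of one $s$-fact at the root. A binary predicate $s$ holds of $\big((t,\theta),(t',\theta')\big)$ if $t,t'$ are equal or are parent and child in either order, and:
\begin{itemize}
\item for each piece in $\theta'$ with fewer than $\ell$ facts and root $u'$, adding a new root $u$ labelled $t$ and the fact $s(u,u')$ gives a piece in $\theta$;
\item for each piece in $\theta$ with fewer than $\ell$ facts and root $u$, adding a new root $u'$ labelled $t'$ and the fact $s(u,u')$ gives a piece in $\theta'$.
\end{itemize}

The structure $U$ has two properties, in which homomorphisms preserve labels. First, every admissible $(D,h)$ maps to $U$. Send $c$ to $(h(c),\theta_c)$, where $\theta_c$ is the set of pieces that map to $D$ with the root sent to $c$. Second, if a piece maps to $U$ with its root sent to $(t,\theta)$, then it belongs to $\theta$, and so is admissible. This follows by induction on the number of facts: a piece with facts is a single unary fact, or a smaller piece with a new root, or two smaller pieces glued together.

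Let $U_0$ be the union of the components of $U$ that contain an element labelled $b$. Call a homomorphism to $B$ \emph{anchored} if it sends all elements labelled $b$ to $b$.

\begin{claim}
$(B,b)$ satisfies (B) if and only if $U_0$ has an anchored homomorphism to $B$.
\end{claim}

``\textbf{If part:}'' By the first property, every $(D,h)$ in (B) maps to $U$, and its image lies in $U_0$. Compose the two homomorphisms.

``\textbf{Only-if part:}'' Suppose that $U_0$ has no anchored homomorphism. Since $B$ is finite, by compactness some finite $F\subseteq U_0$ has none. Mark with a fresh unary predicate the elements of $F$ labelled $b$, as well as the constant $b$ of $B$. Apply sparse incomparability, label $F'$ through its homomorphism to $F$, and erase the marks. Then $F'$ has no anchored homomorphism to $B$.

In each component of $F'$ choose an element, and attach to it a fresh copy of a path in $U_0$ from its image to an element labelled $b$. This creates no cycles. The resulting labelled database maps to $U$, and all its connected subsets of at most $\ell$ facts are trees. By the second property it is admissible. It therefore violates (B), and the claim follows.

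It remains to decide the condition in the claim. The terms of $T$ form a regular set of words, and the atoms at a term are determined by its last letter. Describe the labels of a piece at $t$ by the shortest routes leading to them from $t$. These routes have length at most $\ell$, so all types are described within one computable finite set. Whether a description denotes a type at $t$, and which facts of $U$ involve the resulting element, can be computed from the neighbourhood of $t$ of radius $\ell+1$. Thus $U$ is effectively first-order interpretable in finitely many copies of $T$.

Membership in $U_0$ is a reachability condition, and a homomorphism to $B$ is a finite colouring. So the condition in the claim is expressed by a computable sentence of monadic second-order logic about the regular tree $T$. It is decidable by Rabin's theorem~\cite{Rabin69}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:gav}]
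For $\dlliter$, test (A). If it holds, test each pair $(B,b)$ by Lemma~\ref{lem:mso}, and conclude by Lemma~\ref{lem:local}.

For $\dlrdfs$, every database is consistent and $\C(D)$ can be taken without nulls. So Proposition~\ref{prop:rooted}(2) is equivalent to (A). By Lemma~\ref{lem:binary}, we reject if some source predicate has arity greater than two. Otherwise, for each $s\in\S$ and each tuple $\vec b$ over $\{1,2\}$ of the arity of $s$, let $D_{s,\vec b}$ consist of all facts over $\{0,1,2\}$ except $s(\vec b)$.

A database that lacks a fact $s(\vec b')$ maps to some $D_{s,\vec b}$: send the constants of $\vec b'$ injectively to $\{1,2\}$, and all others to $0$. By (F2), it therefore suffices to check that $(\M(\{s(\vec c)\}),\vec c)\not\to(\C(D_{s,\vec b}),\vec b)$ for all $s$ and $\vec b$. There is only one candidate function, so we need only compute the two structures. A match of a left-hand side in a single fact is forced. In $D_{s,\vec b}$, we try all values for the at most two distinguished variables and send the other variables to $0$, since every fact containing $0$ is present. Closing the result under the inclusions of $\O$ takes polynomial time. \qed
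\end{proof}

\section{Conclusions}\label{sec:concl}

We have asked when an OBDM specification lets every UCQ-definable dataset be characterized by a UCQ over the ontology. For connected mappings, this is the same as asking that every rooted source CQ have a perfect abstraction in UCQ. The property is decidable for connected GAV mappings with $\dlliter$ ontologies. It is undecidable for LAV mappings, even without ontology assertions and even when no source data are lost.

We leave three questions open: \myi the exact complexity of PDEF($\dlliter$, connected GAV), for which we prove decidability only; \myii decidability for GAV mappings with Cartesian products, where the proof of Proposition~\ref{prop:rooted} does not apply; and \myiii decidability for LAV mappings over binary source schemas, since our reduction uses one ternary predicate.

\end{document}
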